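# Neural network interpolation operators at arbitrary nodes: Lipschitz constants of order smaller than $\sqrt d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every finite set of nodes in a box of $\mathbb R^d$ carries a positive linear interpolation operator of neural network type which increases the Euclidean Lipschitz constant of the data by a factor $O(\sqrt d/(\log\log d)^{1/4})$. The operator is activated by products of B-spline sigmoidal densities, and its error is estimated by the modulus of continuity. As a consequence, Banach space valued Lipschitz maps on arbitrary subsets of Euclidean $\mathbb R^d$ extend with the same loss. Hence the bound $O(\sqrt d)$ of Lee and Naor is not optimal. The inner coefficients of the network depend only on the nodes. They come from an existence argument, and the number of neurons is not estimated.

*Keywords:* Sigmoidal functions; Neural network operators; Multivariate interpolation; Irregular sampling; Lipschitz extension; High dimension

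## 1. Introduction

A neural network (NN) operator based on the nodes $S=\{x_1,\dots,x_N\}\subset\mathbb R^d$ has the form

$$F_\mu(f,x)=\sum_{k=1}^N f(x_k)\,\mu_k(x), \tag{I}$$

where the functions $\mu_k$ are assembled from sigmoidal functions and do not depend on $f$. Such operators go back to Cardaliaguet and Euvrard (1992) and Anastassiou (1997); see Costarelli and Spigler (2013) for the multivariate theory.

Costarelli (2015) obtained multivariate operators (I) that interpolate. His $\mu_k$ are built from products of B-spline sigmoidal densities. He estimated the error on a uniform grid by the modulus of continuity, and he also considered irregular nodes. His motivation was the exact reproduction of high-dimensional training data.

This motivation raises a quantitative question: how much steeper than the data must the network be? We ask for the least $K$ such that every finite $S\subset\mathbb R^d$ admits an interpolating operator (I) with

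$$\operatorname{Lip}F_\mu(f,\cdot)\le K\operatorname{Lip}f\qquad\text{for all } f:S\to\mathbb R. \tag{II}$$

Distances are Euclidean throughout. Nonlinear formulas achieve $K=1$ for real data. For a linear operator, however, (II) passes to data with values in any Banach space, and $K$ must grow with $d$.

The question is thus a form of the classical Lipschitz extension problem; see Brudnyi and Brudnyi (2007), Naor and Rabani (2017) and Naor (2024). Johnson, Lindenstrauss and Schechtman (1986) obtained the factor $O(d)$ for every norm. Lee and Naor (2005) obtained $O(\sqrt d)$ for the Euclidean norm, and $O(\sqrt{\log N})$ for $N$ points of a Hilbert space. Their method uses random partitions, whose separation parameter cannot be of smaller order than $\sqrt d$ (Charikar et al., 1998). Mendel and Naor (2013) proved a lower bound of order $d^{1/4}$. To our knowledge, it has remained open whether $\sqrt d$ is the true order. For higher smoothness, the dependence on the dimension is studied by Chang (2017) and by Carruth, Frei-Pearson and Israel (2022).

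We show that $\sqrt d$ is not the true order. For $d\ge16$ and arbitrary nodes, (II) holds with

$$K\le C\,\frac{\sqrt d}{(\log\log d)^{1/4}}, \tag{III}$$

where $C$ is absolute. The operator is positive, and on a box it can be built from Costarelli's density functions. For large $N$, the dimension in (III) may also be replaced by $\log N$.

The proof starts from a smoothing idea of Bourgain (1987) and Begun (1999). Add Gaussian noise of size $R$ to $x$, and read $f$ at the nearest node. If the perturbed point stays within distance $r$ of $S$, the averaged output has slope about $1+\sqrt d\,r/R$. For general nodes, isotropic noise only gives $r\approx R$. Our main step is to choose the scale, center and covariance of the noise so that $r/R$ is small on average, while the noise still smooths in the directions that matter.

Several tools are borrowed. The selection is an energy increment argument, as in Frieze and Kannan (1999). It alternates between correctors, as in Kipnis and Varadhan (1986), and conditioning on Gaussian observations, as in Eldan (2013). Its conclusion is reminiscent of the tangent bundles of measures of Alberti and Marchese (2016). We also use the regularization of Lasry and Lions (1986), and a passage from average to worst case that is familiar from the work of Makarychev and Makarychev (2016).

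Section 2 contains the results and their proofs, with infinite sets and vector-valued data in Section 2.1. Section 3 gives an example which shows that accuracy and steepness must be traded against each other. Section 4 discusses the results and their limits.

## 2. The main results

We begin with notation. Let $M_s$ be the central B-spline of order $s\in\mathbb N^+$. Following Costarelli (2015), put

$$\sigma_s(t)=\int_{-\infty}^tM_s,\qquad \phi_s(t)=\sigma_s(t+\tfrac12)-\sigma_s(t-\tfrac12),\qquad \Psi_s(x)=\prod_{i=1}^d\phi_s(x^{(i)}),$$

where $x^{(i)}$ are the coordinates of $x$. Then $\phi_s=M_{s+1}$. Hence $\Psi_s$ is non-negative and compactly supported, and

$$\sum_{j\in\mathbb Z^d}\Psi_s(x-j)=1,\qquad \phi_s'(t)=M_s(t+\tfrac12)-M_s(t-\tfrac12)\quad\text{a.e.} \tag{1}$$

We write $|\cdot|$ for the Euclidean norm and $\rho(x)=\operatorname{dist}(x,S)$. The operator, Frobenius and trace norms of a matrix are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm tr}$. For a random scalar or vector, $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. The letters $g,g',g_1,g_2,\dots$ denote independent centered Gaussian vectors with covariance $I/d$, so that $\|g\|=1$. Constants $C$ are absolute and may change from line to line. A real function on $S$ is extended to $\mathbb R^d$ with the same Lipschitz constant whenever this is convenient.

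**Definition 2.1.** A *weight system* is a family $\mu=(\mu_1,\dots,\mu_N)$ of non-negative functions with sum $1$. Its operator is (I), and its first moment is

$$\Delta_\mu(x)=\sum_k\mu_k(x)\,|x-x_k|.$$

We call $F_\mu$ a *NN operator activated by $\sigma_s$* on a compact box $\mathcal R$ if

$$\mu_k(x)=\sum_j c_{k,j}\,\Psi_s(wx-j),\qquad x\in\mathcal R,$$

where $w>0$, $c_{k,j}\ge0$, and $j$ runs over a finite subset of $\mathbb Z^d$.

For a positive semidefinite $d\times d$ matrix $B$, let

$$\Phi(B)=\operatorname{tr}B+\frac1d\log\det(I+dB).$$

This function is concave, with gradient $I+(I+dB)^{-1}$, and

$$\operatorname{tr}B\le\Phi(B)\le\operatorname{tr}B+\log(1+\operatorname{tr}B). \tag{2}$$

**Lemma 2.2.** *Let $B'$ be a bounded random positive semidefinite matrix with $\mathbb E\operatorname{tr}B'\le2$. Let $B$ be its conditional expectation with respect to some $\sigma$-algebra, and put $\delta=\mathbb E\Phi(B)-\mathbb E\Phi(B')$. Then*

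$$\mathbb E\,\|(I+dB)^{-1}(B'-B)\|_{\rm tr}\le\sqrt{12\,\delta}.$$

**Proof.** Put $A=I+dB$, $A'=I+dB'$ and $E=A^{-1/2}A'A^{-1/2}$. Let $\lambda_i>0$ be the eigenvalues of $E$. The conditional expectation of $E$ is $I$, so

$$d\,\delta=\mathbb E\sum_i(\lambda_i-1-\log\lambda_i)\ge\frac12\,\mathbb E\sum_i\frac{(\lambda_i-1)^2}{\lambda_i+1}.$$

The inequality follows from $\lambda-1-\log\lambda=\int_1^\lambda(t-1)t^{-1}dt$.

Now $A^{-1}(B'-B)=d^{-1}A^{-1/2}(E-I)A^{1/2}$ and $\|A^{-1/2}\|_{\rm op}\le1$. Therefore

$$\|A^{-1}(B'-B)\|_{\rm tr}\le\frac1d\,\|(E-I)(E+I)^{-1/2}\|_{\rm F}\;\|(E+I)^{1/2}A^{1/2}\|_{\rm F}.$$

The first Frobenius norm has mean square at most $2d\delta$. The second has mean square $\mathbb E\operatorname{tr}(A+A')\le6d$. The Cauchy–Schwarz inequality completes the proof. $\square$

The next lemma is the Lasry–Lions construction applied to $\rho^2$.

**Lemma 2.3.** *There is $\varphi\in C^1(\mathbb R^d)$ with $4$-Lipschitz gradient such that*

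$$\rho^2\le\varphi\le2\rho^2,\qquad |\nabla\varphi|^2\le8\varphi.$$

**Proof.** Let $\varphi(x)=\sup_y[\rho(y)^2-2|x-y|^2]$. Taking $y=x$ gives the lower bound. The upper bound follows from $\rho(y)^2\le2\rho(x)^2+2|x-y|^2$.

The function $\varphi+2|\cdot|^2$ is a supremum of affine functions, hence convex. Also,

$$\varphi(x)-2|x|^2=\sup_y\big[(\rho(y)^2-|y|^2)-|y-2x|^2\big].$$

Here $\rho^2-|\cdot|^2$ is a minimum of affine functions, so the bracket is jointly concave in $(x,y)$. Thus $\varphi-2|\cdot|^2$ is concave. It follows that $\varphi$ is differentiable with $4$-Lipschitz gradient. Finally,

$$0\le\varphi\big(x-\tfrac14\nabla\varphi(x)\big)\le\varphi(x)-\tfrac18|\nabla\varphi(x)|^2.\qquad\square$$

For the next three lemmas, fix $n\in\mathbb N^+$ and put

$$T_n=(4n)^{4^n},\qquad \mathcal X=\{(x,v)\in\mathbb R^d\times\mathbb R^d:\ \rho(x)\le1,\ |v|=1\}.$$

Let $(x,v)$ be random, with an arbitrary law $\pi$ on the compact set $\mathcal X$, and independent of the Gaussian vectors.

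A Borel map $u(z,x)\in\mathbb R^d$, with a finite-dimensional parameter $z$, is called *admissible* if it is $C^1$ in $x$ and both $u(z,0)$ and $D_xu(z,x)$ are bounded. We write $\partial_vu=(D_xu)v$. This derivative is always taken with $z$ fixed.

An *observation* of $x$ is a finite, possibly empty, sequence $z=(z_1,\dots,z_J)$ generated by

$$z_i=h_i(z_1,\dots,z_{i-1},x)+r_i\,g_i,$$

with admissible $h_i$ and constants $r_i>0$. Its conditional density $p(z\mid x)$ is a product of Gaussian densities and is defined for all $x\in\mathbb R^d$. Its *score* is $\ell=\partial_v\log p(z\mid x)$, and $\mathbb E[\ell\mid x,v]=0$.

Given an observation $z$, an admissible $h=h(z,x)$ and $r>0$, define

$$U=\partial_vh,\qquad z'=h+rg',\qquad B=\mathbb E[UU^T\mid z],\qquad B'=\mathbb E[UU^T\mid z,z']. \tag{3}$$

We fix bounded positive semidefinite Borel versions of $B$ and $B'$.

**Lemma 2.4.** *There are an observation $z$, an admissible $h$ and a number $r\in[1,T_n/\sqrt n]$ with the following properties.*

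*(a) $\|h-x\|\le r$, $\ \|U\|^2\le2$ and $\|\ell\|\le\sqrt d/(r\sqrt n)$.*

*(b) For every admissible $u(z,x)$,*
$$|\mathbb E\langle U,\partial_vu\rangle|\le n^{-1/2}\big(\|\partial_vu\|+\|u\|/r\big).$$

*(c) $\mathbb E\Phi(B)-\mathbb E\Phi(B')\le1/n$.*

**Proof.** We modify $z$, $h$ and two numbers $a,b$ in stages, keeping

$$\|h-x\|\le a,\qquad\|\ell\|\le\sqrt d/b. \tag{4}$$

Initially $z$ is empty, $h=x$, $a=1$ and $b=T_n$. By (2), the energy $\mathcal E=\mathbb E\Phi(B)$ is then less than $2$. At each stage put $r=\sqrt{ab}$, and stop if (b) and (c) hold. We verify below that $a\le r\le b$ at every stage.

*Suppose that (b) fails.* After scaling and a change of sign, there is $u$ with

$$\|\partial_vu\|+\|u\|/r=1,\qquad\mathbb E\langle U,\partial_vu\rangle>n^{-1/2}.$$

The matrix $Q=I+(I+dB)^{-1}$ depends only on $z$, and $Q\ge I$. Replace $h$ by the admissible map $\tilde h=h-n^{-1/2}Q^{-1}u$, and let $\tilde U=\partial_v\tilde h$. By concavity of $\Phi$, the change of energy is at most

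$$\mathbb E\langle Q\tilde U,\tilde U\rangle-\mathbb E\langle QU,U\rangle=-\frac2{\sqrt n}\,\mathbb E\langle U,\partial_vu\rangle+\frac1n\,\mathbb E\langle Q^{-1}\partial_vu,\partial_vu\rangle<-\frac1n.$$

The observation is unchanged, and $\|\tilde h-x\|\le a+r\le2r$. So (4) holds with $(a,b)$ replaced by $(2r,b)$.

*Suppose that (b) holds and (c) fails.* Keep $h$ and replace $z$ by $(z,z')$. The energy drops by more than $1/n$. The new score is $\ell+d\langle g',U\rangle/r$, and its two terms are orthogonal. Since $\|U\|^2\le\mathcal E<2$, its mean square is at most

$$\frac d{b^2}+\frac{d\,\|U\|^2}{r^2}\le\frac{3d}{r^2}.$$

So (4) holds with $(a,b)$ replaced by $(a,r/2)$.

In either case the number $4b/a$ is replaced by its square root. After $i\le2n$ stages it equals $(4T_n)^{2^{-i}}\ge4n$. Throughout these stages, therefore, $b/a\ge n$, the number $a$ does not decrease, and $b$ does not increase.

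The energy is non-negative, so the procedure stops after fewer than $2n$ stages. At that point $1\le a\le r$ and $r\sqrt n\le b\le T_n$. Hence (a) follows from (4) and $\|U\|^2\le\mathcal E$. $\square$

With these $z,h,r$, define

$$\Pi=(I+dB)^{-1},\qquad\Sigma=I-\Pi=d\,\Pi B,\qquad R=n^{1/4}r,$$

and

$$y=h(z,x)+rg'+R\,\Sigma^{1/2}g. \tag{5}$$

The matrices $\Pi$ and $\Sigma$ depend only on $z$ and lie between $0$ and $I$. The next lemma is the central estimate: although the last term in (5) has scale $R$, the distance from $y$ to the nodes has only scale $r$.

**Lemma 2.5.** *We have $\|\rho(y)\|\le9r$.*

**Proof.** Take $\varphi$ from Lemma 2.3, and fix a symmetric Borel version of its Hessian with $\|\nabla^2\varphi\|_{\rm op}\le4$. For $0\le t\le R^2$ put

$$\psi_t(z,q)=\mathbb E_{g,g'}\,\varphi\big(q+rg'+\sqrt t\,\Sigma^{1/2}g\big),\qquad m(t)=\mathbb E\,\psi_t(z,h),$$

$$H_t=\mathbb E_g\,\nabla^2\varphi\big(z'+\sqrt t\,\Sigma^{1/2}g\big).$$

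The function $\psi_t$ is smooth in $q$. The matrix $H_t$ is a function of $(z,z')$, its operator norm is at most $4$, and $\nabla_q^2\psi_t(z,h)=\mathbb E_{g'}H_t$. Since $\Sigma^{1/2}g$ has covariance $\Pi B$ given $z$, the heat equation yields

$$2m'(t)=\mathbb E\operatorname{tr}(\Pi BH_t). \tag{6}$$

We apply Lemma 2.4(b) to the admissible map

$$u(z,x)=\Pi\,\nabla_q\psi_t(z,h(z,x)).$$

By Lemma 2.3 and Jensen's inequality, $\|u\|^2\le8m(t)$. Moreover $\partial_vu=\Pi(\mathbb E_{g'}H_t)U$, so $\|\partial_vu\|\le4\sqrt2$. Conditioning on $(z,z')$, and using that all three matrices are symmetric, we get

$$\mathbb E\langle U,\partial_vu\rangle=\mathbb E\langle U,\Pi H_tU\rangle=\mathbb E\operatorname{tr}(\Pi H_tB')=\mathbb E\operatorname{tr}(\Pi B'H_t).$$

Consequently,

$$|\mathbb E\operatorname{tr}(\Pi B'H_t)|\le n^{-1/2}\Big(4\sqrt2+\frac{\sqrt{8m(t)}}r\Big). \tag{7}$$

Lemma 2.2 and Lemma 2.4(c) give

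$$|\mathbb E\operatorname{tr}(\Pi(B'-B)H_t)|\le4\sqrt{12}\;n^{-1/2}. \tag{8}$$

Combine (6)–(8) with $\sqrt{8m}/r\le1+2m/r^2$. The result is

$$m'(t)\le n^{-1/2}\big(11+m(t)/r^2\big).$$

Since $R^2=\sqrt n\,r^2$, the quantity $11+m(t)/r^2$ grows by at most the factor $e$ on $[0,R^2]$. Initially,

$$m(0)\le2\|\rho(z')\|^2\le2(1+r+r)^2\le18r^2.$$

Hence $\|\rho(y)\|^2\le m(R^2)\le(29e-11)r^2<81r^2$. $\square$

**Lemma 2.6.** *Let $L=2+28\sqrt d\,n^{-1/4}$. There is a $C^1$ weight system $\mu$ on $\mathbb R^d$ such that, whenever $\rho(x)\le1$ and $\operatorname{Lip}f\le1$,*

$$|\nabla F_\mu(f,x)|\le3L,\qquad\Delta_\mu(x)\le36\,T_n.$$

**Proof.** For a $C^1$ weight system put

$$\Lambda_\mu(x,v)=\sup\{|\partial_vF_\mu(f,x)|:\ \operatorname{Lip}f\le1\}.$$

This is a norm of the vector $\partial_v\mu(x)$, whose entries sum to zero. It is therefore continuous in $(x,v)$ and convex in $\mu$.

*Step 1: an estimate on average.* Fix $\pi$ and the objects constructed above. Let $\nu:\mathbb R^d\to S$ select the nearest node of least index. For every $x\in\mathbb R^d$, generate $z$ from $p(\cdot\mid x)$, generate $y$ by (5), and set

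$$\mu_k(x)=\mathbb P\big(\nu(y)=x_k\big).$$

Given $z$, the vector $\xi=y-h$ is Gaussian with covariance $\Gamma/d$, where $\Gamma=r^2I+R^2\Sigma$. For $x$ in a bounded set, the joint density of $(z,y)$ and its $x$-gradient have a common integrable Gaussian majorant. So $\mu$ is $C^1$, and we may differentiate under the integral.

Let $f$ be $1$-Lipschitz on $\mathbb R^d$. We have

$$F_\mu(f,x)=\int p(z\mid x)\;\mathbb E_\xi\, f\big(\nu(h(z,x)+\xi)\big)\,dz.$$

Differentiating $p$ produces the factor $\ell$. Since $\ell$ has conditional mean zero, we may subtract the constant $f(x)$ in that term.

To differentiate the inner expectation, write $f\circ\nu=f+(f\circ\nu-f)$. The first summand contributes at most $|U|$. The second summand is bounded in absolute value by $\rho$. For it we differentiate the Gaussian density, which produces the factor $\ell'=d\langle\Gamma^{-1}\xi,U\rangle$. All these bounds are independent of $f$, so

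$$\Lambda_\mu(x,v)\le\mathbb E\big[\,|\ell|\,|\nu(y)-x|+|U|+|\ell'|\,\rho(y)\ \big|\ x,v\big]. \tag{9}$$

Let $\beta_i\ge0$ be the eigenvalues of $dB$. Then

$$\|\ell'\|^2=\mathbb E\operatorname{tr}(dB\,\Gamma^{-1})=\mathbb E\sum_i\frac{\beta_i}{r^2+R^2\beta_i/(1+\beta_i)}\le\frac1{R^2}\,\mathbb E\sum_i(1+\beta_i)\le\frac{3d}{R^2}.$$

By Lemmas 2.4 and 2.5,

$$\|\nu(y)-x\|\le9r+r+r+R\le12R\le12\,T_n.$$

Applying the Cauchy–Schwarz inequality in (9), we obtain

$$\int\Lambda_\mu\,d\pi\le\frac{\sqrt d}{r\sqrt n}\,12R+\sqrt2+\frac{\sqrt{3d}}R\,9r\le L,\qquad\int\Delta_\mu\,d\pi\le12\,T_n. \tag{10}$$

*Step 2: a uniform estimate.* Put $c_\mu=\Lambda_\mu/L+\Delta_\mu/(12T_n)$. Let $\mathcal C$ be the set of continuous functions on $\mathcal X$ that dominate $c_\mu$ for some $C^1$ weight system $\mu$. This set is convex.

Suppose that $\mathcal C$ misses the open convex set of functions that are everywhere less than $3$. By the Hahn–Banach theorem, a nonzero functional separates the two sets. It is bounded above on the second set, hence positive. After normalization it is a probability measure $\pi$ on $\mathcal X$ with $\int c_\mu\,d\pi\ge3$ for all $\mu$. This contradicts (10).

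Thus $c_\mu<3$ on $\mathcal X$ for some $\mu$, which proves the lemma. $\square$

We can now prove the interpolation theorem.

**Theorem 2.7.** *Let $S$ consist of $N\ge2$ points of a compact box $\mathcal R\subset\mathbb R^d$. Let $T\ge256$ and $D=\min\{d,\log N\}$. There is a weight system $\mu$ on $\mathbb R^d$ such that, for all $f:S\to\mathbb R$:*

*(i) $F_\mu(f,x_k)=f(x_k)$ for $k=1,\dots,N$;*

*(ii) $\Delta_\mu(x)\le CT\rho(x)$ for all $x$;*

*(iii) $\operatorname{Lip}F_\mu(f,\cdot)\le K\operatorname{Lip}f$, where*
$$K=C\Big(T+\frac{\sqrt D}{(\log\log T)^{1/4}}\Big).$$

*For every $s\in\mathbb N^+$, there is also a NN operator activated by $\sigma_s$ which satisfies (i)–(iii) on $\mathcal R$.*

For $d\ge16$, the choice $T=\max\{256,d^{1/4}\}$ gives (III).

**Proof.** Property (i) follows from (ii), since $\rho$ vanishes on $S$. Let $n\ge1$ be the largest integer with $T_n\le T$. Then $\log\log T\le Cn$.

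*Step 1: joining the scales.* Apply Lemma 2.6 to $2^{-j}S$ and rescale. For each $j\in\mathbb Z$ we obtain a weight system $\mu^j$ such that, on $\{\rho\le2^j\}$ and for $\operatorname{Lip}f\le1$,

$$|\nabla F_{\mu^j}(f,\cdot)|\le3L,\qquad\Delta_{\mu^j}\le36\,T\,2^j. \tag{11}$$

If $2^{j+1}$ is less than the smallest distance between two nodes, we instead let $\mu^j$ give full weight to the nearest node. This choice is locally constant near $\{\rho\le2^j\}$ and also satisfies (11).

Outside $S$, the functions $\chi_j=(1-|\log_2\rho-j+1|)_+$ sum to $1$. At most two of them are nonzero at any point, and $\chi_j>0$ implies $2^{j-2}<\rho<2^j$. Put $\mu=\sum_j\chi_j\mu^j$ outside $S$, and let $\mu(x_k)$ give full weight to $x_k$. Then $\Delta_\mu\le144T\rho$, and $\mu$ is constant near each node.

Let $\operatorname{Lip}f\le1$ and $F_j=F_{\mu^j}(f,\cdot)$. Almost everywhere,

$$\nabla F_\mu(f,\cdot)=\sum_j\chi_j\nabla F_j+\sum_j(F_j-f)\nabla\chi_j.$$

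Where $\chi_j>0$ we have $|F_j-f|\le144T\rho$ and $|\nabla\chi_j|\le3/(2\rho)$. Hence the gradient has norm at most $3L+432T$. The function $F_\mu(f,\cdot)$ is locally Lipschitz on $\mathbb R^d$, so this bounds its Lipschitz constant. We have proved (ii), and (iii) with $d$ in place of $D$.

*Step 2: dependence on $N$.* By Johnson and Lindenstrauss (1984), there are $d'\le C\log N$ and $P:S\to\mathbb R^{d'}$ with

$$|x_k-x_l|\le|Px_k-Px_l|\le2|x_k-x_l|.$$

By Kirszbraun (1934), $P$ extends to a $2$-Lipschitz map on $\mathbb R^d$. Let $\mu'$ be given by Step 1 for the nodes $P(S)$, and put $\mu=\mu'\circ P$.

Since $P^{-1}$ is $1$-Lipschitz on $P(S)$, (iii) holds with $\log N$ in place of $D$. If $x_l$ is a node nearest to $x$, then

$$\Delta_\mu(x)\le\rho(x)+\sum_k\mu'_k(Px)\,|Px_l-Px_k|\le3\rho(x)+\Delta_{\mu'}(Px)\le(3+288T)\rho(x).$$

This weight system is again constant near each node. We use it when $\log N<d$.

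*Step 3: the network.* Choose $\delta>0$ such that $\mu$ is constant on the closed ball of radius $2\delta$ about each node. Let $\tilde\mu$ be the convolution of $\mu$ with a smooth probability density supported in the ball of radius $\delta/2$. Convolution preserves (iii). Put

$$\hat\mu_k(x)=\sum_{j\in\mathbb Z^d}\tilde\mu_k(j/w)\,\Psi_s(wx-j).$$

By (1) this is a weight system, and only finitely many terms are nonzero on $\mathcal R$.

For large $w$, the vector $\hat\mu(x)$ is an average of vectors $\mu(x')$ with $|x'-x|\le\delta$. If $\rho(x)\le\delta$, it gives full weight to the nearest node. If $\rho(x)>\delta$, then $\rho(x')\le2\rho(x)$ and $|x'-x|\le\rho(x)$. In both cases (ii) holds with a larger absolute constant.

By (1) and summation by parts, a partial derivative of $\hat\mu_k$ is almost everywhere a convex combination of difference quotients of $\tilde\mu_k$. These have step $1/w$ and are taken at distance $O(1/w)$ from $x$. Hence $\nabla\hat\mu_k\to\nabla\tilde\mu_k$ in $L^\infty(\mathcal R)$ as $w\to\infty$.

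For $\operatorname{Lip}f\le1$ we may subtract a constant and assume $|f|\le\operatorname{diam}S$. So for large $w$, chosen independently of $f$, the gradients of $F_{\hat\mu}(f,\cdot)$ and $F_{\tilde\mu}(f,\cdot)$ differ by at most $1$ on $\mathcal R$. Since $\mathcal R$ is convex, (iii) follows. $\square$

For $f\in C(\mathcal R)$, let

$$\omega(f,\delta)=\sup\{|f(x)-f(x')|:\ x,x'\in\mathcal R,\ |x-x'|\le\delta\}.$$

The same operators have an order of approximation, and they preserve global smoothness in the sense of Anastassiou and Gal (2000).

**Theorem 2.8.** *For the operators of Theorem 2.7, every $f\in C(\mathcal R)$, every $x\in\mathcal R$ and every $\delta>0$,*

$$|F_\mu(f,x)-f(x)|\le2\,\omega\big(f,CT\rho(x)\big),\qquad\omega\big(F_\mu(f,\cdot),\delta\big)\le2\,\omega(f,K\delta).$$

**Proof.** Since $\mathcal R$ is convex,

$$|f(a)-f(b)|\le(1+|a-b|/t)\,\omega(f,t),\qquad a,b\in\mathcal R,\ t>0. \tag{12}$$

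For $x\notin S$, take $a=x$, $b=x_k$ and $t=CT\rho(x)$, and average with the weights $\mu_k(x)$. By (ii) this gives the first estimate. On $S$ it follows from (i).

Now let $|x-x'|\le\delta$. By (iii) and Kantorovich–Rubinstein duality, the probability vectors $\mu(x)$ and $\mu(x')$ have a coupling on $S\times S$ with mean distance at most $K\delta$. Average (12) over this coupling, with $t=K\delta$. $\square$

### 2.1. Infinite sets and vector-valued data

**Theorem 2.9.** *Let $d\ge16$, let $A$ be a non-empty subset of Euclidean $\mathbb R^d$, and let $Y$ be a Banach space. Every Lipschitz map $f:A\to Y$ has an extension $F:\mathbb R^d\to Y$, depending linearly on $f$, with*

$$\operatorname{Lip}F\le C\,\frac{\sqrt d}{(\log\log d)^{1/4}}\,\operatorname{Lip}f.$$

**Proof.** We may assume that $A$ is closed and has at least two points. Choose increasing finite sets $S_i\subset A$ with dense union. Apply the first part of Theorem 2.7 with $T=\max\{256,d^{1/4}\}$, and regard the weights as probability measures $\mu^i_x$ on $A$.

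For fixed $x$, these measures are tight by (ii). Let $\mu_x$ be their weak limit along a free ultrafilter, the same for all $x$. By lower semicontinuity,

$$\int|a-x|\,d\mu_x(a)\le CT\operatorname{dist}(x,A).$$

So the Bochner integral $F(x)=\int f\,d\mu_x$ exists, and it equals $f(x)$ on $A$.

For bounded real Lipschitz $f$, estimate (iii) passes to the limit. Truncation extends it to all real Lipschitz $f$. Composing with functionals of norm one on $Y$ gives the general case. $\square$

## 3. An example

The parameter $T$ in Theorem 2.7 cannot be held fixed if one wants $K=o(\sqrt d)$. The following example shows this. It is in the spirit of the lower bounds for nets in Johnson, Lindenstrauss and Schechtman (1986).

Let $\tau\ge1$, let $\mathcal R$ be a cube of side at least $16\tau$, and let $S$ be a maximal $1$-separated subset of $\mathcal R$. Then $\rho\le1$ on $\mathcal R$. We claim that a weight system on $\mathcal R$ which satisfies (II) and $\Delta_\mu\le\tau\rho$ must have

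$$K\ge\frac{\sqrt d}{24\,\tau}. \tag{13}$$

Every $f:S\to[-\frac12,\frac12]$ is $1$-Lipschitz. Hence, almost everywhere, $\sum_k|\partial_v\mu_k|\le2K$ for all unit vectors $v$. The mean of $|\langle a,v\rangle|$ over the unit sphere is at least $|a|/\sqrt{2d}$, so

$$\sum_k|\nabla\mu_k|\le3\sqrt d\,K.$$

Put $W(q)=q\min\{1,2\tau/|q|\}$ and $V(x)=\sum_k\mu_k(x)W(x-x_k)$. The field $W$ has norm at most $2\tau$. Its divergence is non-negative, and equals $d$ for $|q|<2\tau$. By Markov's inequality, the nodes with $|x-x_k|<2\tau$ carry weight at least $1/2$. Thus, almost everywhere,

$$\operatorname{div}V\ge d/2-6\tau\sqrt d\,K.$$

On the other hand $|V|\le2\tau$, so by the divergence theorem the mean of $\operatorname{div}V$ over $\mathcal R$ is at most $d/4$. This proves (13).

## 4. Discussion and conclusions

The operators of Theorem 2.7 keep the main features of those of Costarelli (2015). They are positive and linear, their outer coefficients are the samples, and they interpolate. Their units are products of sigmoidal densities, as in that paper, rather than ridge functions. No assumption is made on the position of the nodes, and none of the constants depends on their separation.

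Theorem 2.7 and (13) describe a trade-off. Fix a sufficiently large constant $\tau$ in the accuracy requirement $\Delta_\mu\le\tau\rho$. In high dimension, the best factor in (II) for weight systems then has order $\sqrt d$, with a coefficient between $1/(24\tau)$ and $C(\log\log\tau)^{-1/4}$. The new point is that this coefficient tends to zero, uniformly over all sets of nodes. Letting $\tau$ grow with $d$ is what gives (III).

The gain over $\sqrt d$ is small, and we have not determined the optimal order. It lies between $d^{1/4}$ and (III). The double logarithm comes from Lemma 2.4, where each stage halves the logarithmic length of the available range of scales. Whether $K=O(d^{1/2-\varepsilon})$ for some $\varepsilon>0$ remains open. So does an efficient construction of the coefficients $c_{k,j}$ with a bound on the number of neurons.
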